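# Polynomial homogenization turns the Linear Dynamic Complementarity Problem into an Extended Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Schutter and De Moor showed that the Linear Dynamic Complementarity Problem (LDCP) is a special case of the Generalized Linear Complementarity Problem (GLCP), and hence of the Extended Linear Complementarity Problem (ELCP). We give a short proof, for arbitrary data, in which the problem is homogenized with an unknown polynomial instead of a scalar. The lexicographic inequalities then become ordinary inequalities. The solutions of the LDCP are exactly what one obtains from the GLCP solutions in which this polynomial has a nonzero constant term, by normalizing the polynomial to 1.

*Key words:* linear dynamic complementarity problem, generalized linear complementarity problem, extended linear complementarity problem, lexicographic order, homogenization

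## 1 Introduction

This paper concerns the relation between three extensions of the Linear Complementarity Problem (LCP).

The LDCP was introduced by Schumacher [9] to study mode selection in systems with discontinuous dynamics (see also [10]). The GLCP of De Moor, Vandenberghe and Vandewalle [3] is used for piecewise-linear circuits, and the ELCP of De Schutter and De Moor [4] for discrete event systems.

In [5, Theorem 7 and Corollary 9], De Schutter and De Moor showed that the LDCP is a special case of the other two problems. They split each unknown into a positive and a negative part, and add "mirror" and slack variables to express that a part is nonzero. They then prove that complementarity conditions can be combined by logical operators, and translate the lexicographic inequalities into logical formulas. We know of no other proof in the literature.

We give a proof that needs none of these steps. The equations of the LDCP form a single equation between truncated polynomials. Multiplication by a suitable polynomial $\alpha$ makes all coefficients of a solution nonnegative, and the multiplied equation is linear in the new unknowns and $\alpha$ together. This equation, with the usual nonnegativity and complementarity conditions, is already a GLCP.

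The ingredients have well-known precedents. A transfer function formulation of mode selection is the basis of the rational complementarity problem of Heemels, Schumacher and Weiland [6]. Expressing lexicographic order by powers of a parameter goes back to the treatment of degeneracy in linear programming [1,2]. Wolf and Lam [11] use triangular transformations to make lexicographically positive vectors nonnegative, and multipliers that make the coefficients of a polynomial nonnegative are familiar from Pólya's theorem [8]. Lemma 2 below is an elementary fact of this kind. The step that we have not seen elsewhere is to make the multiplier an unknown of the complementarity problem. No result from the literature is used in our proofs.

## 2 Notations

Let $n,k\ge 1$. We compute in the commutative ring $\mathcal R=\mathbb R[t]/(t^n)$. Its elements are the polynomials $a=a_0+a_1t+\dots+a_{n-1}t^{n-1}$, and terms of degree $n$ or more are dropped from products.

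We write $a\ge0$ if all coefficients of $a$ are nonnegative. We write $a\succeq0$ if $a=0$ or the lowest-order nonzero coefficient of $a$ is positive, that is, if $(a_0,\dots,a_{n-1})$ is lexicographically nonnegative. Note that $a\ge0$ implies $a\succeq0$.

For $y\in\mathcal R^k$, the coefficient of $t^l$ is $y_l\in\mathbb R^k$ and the $i$th entry is $y^{(i)}\in\mathcal R$. For vectors, both $\ge$ and $\succeq$ are read entry by entry.

## 3 The complementarity problems

### 3.1 The Linear Dynamic Complementarity Problem

The data of an LDCP are $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times k}$, $C\in\mathbb R^{k\times n}$, $D\in\mathbb R^{k\times k}$ and $x_0\in\mathbb R^n$. Put
$$q_l=CA^lx_0\quad(l\ge0),\qquad G_0=D,\qquad G_l=CA^{l-1}B\quad(l\ge1).$$
A solution consists of vectors $y_0,\dots,y_{n-1},u_0,\dots,u_{n-1}\in\mathbb R^k$ with
$$y_l=q_l+\sum_{j=0}^{l}G_{l-j}u_j\qquad(l=0,\dots,n-1),$$
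such that for each $i$ one of the sequences $((y_l)_i)_l$ and $((u_l)_i)_l$ is zero and the other is lexicographically nonnegative.

Let $y=\sum y_lt^l$, $u=\sum u_lt^l$, $q=\sum q_lt^l$ and $G=\sum G_lt^l$, with all sums over $0\le l<n$. The LDCP then asks for $y,u\in\mathcal R^k$ such that
$$y=q+Gu,\tag{1}$$
$$y,u\succeq0,\tag{2}$$
$$y^{(i)}=0\ \text{ or }\ u^{(i)}=0\qquad(i=1,\dots,k).\tag{3}$$
For $n=1$ this is the LCP.

### 3.2 The Generalized Linear Complementarity Problem

A GLCP is specified by a real matrix $Z$ and index sets $\phi_1,\dots,\phi_m$. It asks for a nonzero real vector $x$ with
$$Zx=0,\qquad x\ge0,\qquad\sum_{j=1}^m\prod_{i\in\phi_j}x_i=0.$$
An inhomogeneous problem is brought into this form by means of a homogenization parameter. One keeps the solutions in which this parameter is nonzero and normalizes it to 1.

### 3.3 The Extended Linear Complementarity Problem

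An ELCP is specified by real matrices $E,F$, real vectors $c,d$ and index sets $\phi_1,\dots,\phi_m$. It asks for a real vector $x$ with
$$Fx=d,\qquad Ex\ge c,\qquad\sum_{j=1}^m\prod_{i\in\phi_j}(Ex-c)_i=0.$$

## 4 The LDCP as a GLCP and as an ELCP

### 4.1 Multipliers and the lexicographic order

**Lemma 1** *Let $\alpha\in\mathcal R$ with $\alpha_0>0$. Then $\alpha$ is invertible, and for every $a\in\mathcal R$ we have $\alpha a\succeq0$ if and only if $a\succeq0$.*

**PROOF.** Write $\alpha=\alpha_0(1-b)$, where $b$ has no constant term. Then $b^n=0$, so $\alpha^{-1}=\alpha_0^{-1}(1+b+\dots+b^{n-1})$. If $a\neq0$ has lowest-order nonzero term $a_lt^l$, then that of $\alpha a$ is $\alpha_0a_lt^l$, and its coefficient has the same sign. □

For $M\ge0$ put $\gamma_M=1+Mt+\dots+M^{n-1}t^{n-1}$.

**Lemma 2** *If $a\succeq0$, then $\gamma_Ma\ge0$ for all sufficiently large $M$.*

**PROOF.** The coefficient of $t^l$ in $\gamma_Ma$ is $a_0M^l+a_1M^{l-1}+\dots+a_l$. As a polynomial in $M$, it is zero or has a positive leading coefficient. □

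### 4.2 The reduction

We can now prove the main result.

**Theorem 3** *The LDCP is a special case of the GLCP. More precisely, for arbitrary data the conditions*
$$Y=\alpha q+GU,\tag{4}$$
$$Y,U,\alpha\ge0,\tag{5}$$
$$\sum_{i=1}^k\ \sum_{l,j=0}^{n-1}(Y_l)_i\,(U_j)_i=0\tag{6}$$
*define a GLCP in the $2nk+n$ real coefficients of $Y,U\in\mathcal R^k$ and $\alpha\in\mathcal R$. The solutions of the LDCP are exactly the pairs $(\alpha^{-1}Y,\alpha^{-1}U)$, where $(Y,U,\alpha)$ is a solution of this GLCP with $\alpha_0\ne0$.*

**PROOF.** Equation (4) consists of the homogeneous linear equations
$$Y_l=\sum_{j=0}^l\bigl(\alpha_jq_{l-j}+G_{l-j}U_j\bigr)\qquad(l=0,\dots,n-1),$$
and the left side of (6) is a sum of products of unknowns. So (4)–(6) is a GLCP. Under (5) every term of (6) is nonnegative, so (6) is then equivalent to
$$Y^{(i)}=0\ \text{ or }\ U^{(i)}=0\qquad(i=1,\dots,k).\tag{7}$$

Let $(Y,U,\alpha)$ solve the GLCP with $\alpha_0\neq0$. Then $\alpha_0>0$, and by Lemma 1 we can put $y=\alpha^{-1}Y$ and $u=\alpha^{-1}U$. Multiplying (4) and (7) by $\alpha^{-1}$ gives (1) and (3). Since $Y,U\ge0$, we have $Y,U\succeq0$, and Lemma 1 gives (2).

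Conversely, let $(y,u)$ solve the LDCP. Apply Lemma 2 to the $2k$ entries of $y$ and $u$. For all sufficiently large $M$, the choice $\alpha=\gamma_M$, $Y=\alpha y$, $U=\alpha u$ satisfies (5), and it has $\alpha_0=1$. Multiplying (1) and (3) by $\alpha$ gives (4) and (7), and hence (6). □

**Corollary 4** *The LDCP is a special case of the ELCP. Conditions (4)–(6) together with $\alpha_0=1$ form an ELCP, and $(Y,U,\alpha)\mapsto(\alpha^{-1}Y,\alpha^{-1}U)$ maps its solution set onto that of the LDCP.*

**PROOF.** Take $E=I$ and $c=0$, and let $Fx=d$ consist of (4) and $\alpha_0=1$. Surjectivity holds because the solutions constructed in the proof of Theorem 3 have $\alpha_0=1$. □

In [5], the assertion is that each GLCP solution with a nonzero *scalar* homogenization parameter yields an LDCP solution, after that scalar is normalized and a linear map is applied. This form of the theorem follows by fixing the multiplier.

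**Corollary 5** *Fix $M\ge0$ and add the equations $\alpha_l=M^l\alpha_0$ $(1\le l<n)$ to (4)–(6). Every solution of the resulting GLCP with $\alpha_0\ne0$ yields, after scaling to $\alpha_0=1$, the LDCP solution*
$$y_l=Y_l-MY_{l-1},\qquad u_l=U_l-MU_{l-1}\qquad(Y_{-1}=U_{-1}=0).$$
*Any given finite set of LDCP solutions is obtained in this way once $M$ is large enough.*

**PROOF.** After scaling we have $\alpha=\gamma_M$, and $\gamma_M^{-1}=1-Mt$. Both claims now follow from the two directions of the proof of Theorem 3. □

**Remark 6** No GLCP can in general yield *all* LDCP solutions in the manner of Corollary 5. The solutions of a GLCP in which a given coordinate equals 1 form a finite union of polyhedra, as one sees by choosing a vanishing factor in each product. Every affine image of this set is therefore closed. But for $n=2$, $k=1$ and zero data, the LDCP solutions are given by $y=0$, $u\succeq0$. This set contains $u=\varepsilon-t$ for every $\varepsilon>0$ and does not contain $u=-t$. Theorem 3 avoids the obstruction because it divides by a polynomial.

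**Remark 7** The GLCP described in [5, Remark 10] has $12nk+1$ unknowns, and its complementarity condition is written out in the proof only for $n=2$, $k=1$. The GLCP (4)–(6) has $2nk+n$ unknowns, and for all $n$ and $k$ its complementarity condition is an explicit sum of $kn^2$ quadratic terms.

In addition, a mirror variable $\tilde x_i$ in [5] satisfies $x_i+\tilde x_i\ge1$ and $x_i\tilde x_i=0$, which excludes $0<x_i<1$. This does not affect the implication from the GLCP to the LDCP asserted there, but LDCP solutions can be lost, as the second example below shows.

## 5 Two examples

The example in [5, Section 5] has $n=k=2$ and
$$q_0=\begin{bmatrix}8\\12\end{bmatrix},\quad q_1=\begin{bmatrix}-56\\-104\end{bmatrix},\quad G_0=\begin{bmatrix}-1&3\\-1&-1\end{bmatrix},\quad G_1=\begin{bmatrix}14&16\\23&27\end{bmatrix}.$$
After substituting $\alpha_0=1$, the ELCP of Corollary 4 asks for nonnegative $Y_0,Y_1,U_0,U_1\in\mathbb R^2$ and $\alpha_1\in\mathbb R$ with
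$$Y_0=q_0+G_0U_0,\qquad Y_1=q_1+\alpha_1q_0+G_1U_0+G_0U_1,$$
$$(Y_0+Y_1)^T(U_0+U_1)=0.$$
It has 9 unknowns and 8 complementarity terms, compared with 32 and 44 in [5]. LDCP solutions are recovered from $y_0=Y_0$ and $y_1=Y_1-\alpha_1Y_0$, and likewise for $u$.

Three of the four solutions listed in [5] are componentwise nonnegative, so they occur with $\alpha_1=0$. The remaining one is $u=0$, $y=q$. It occurs with $\alpha_1=9$, $U=0$, $Y_0=[\,8\ \ 12\,]^T$ and $Y_1=[\,16\ \ 4\,]^T$.

For the second example take $n=2$, $k=1$, $A=-I$, $B=0$, $C=[\,1\ \ 0\,]$, $D=1$ and $x_0=[\,\tfrac12\ \ 0\,]^T$. Equation (1) reads $y=\tfrac12(1-t)+u$. The choice $y=0$ forces $u_0<0$, so the only solution is $u=0$, $y=\tfrac12(1-t)$. The positive part of $y_0$ equals $\tfrac12$, so the ELCP of [5, Remark 10] has no solution. The ELCP of Corollary 4 has the solution $\alpha=1+t$, $Y=\tfrac12$, $U=0$, which gives back $(y,u)$.

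## 6 Conclusions and topics for further research

Homogenization with a polynomial gives a short proof that the LDCP is a special case of the GLCP and of the ELCP. The reduction is explicit, needs no assumptions on the data, and recovers every solution.

De Schutter, Heemels and Bemporad [7] showed that an ELCP with a bounded feasible set can be rewritten as an LCP. Our ELCP is unbounded whenever it is solvable and $n\ge2$, since a solution may be multiplied by any $\gamma_M$. It would be useful to have good a priori bounds on the multiplier and on the solutions for particular classes of systems, so that this result can be applied.
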